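# Smoothed Efficiency Loss in Cournot Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure Nash equilibria of Cournot games in which $N$ producers with convex costs face a continuous, nonincreasing inverse demand curve of arbitrary shape, with prices at most $1$. For every $N$, the ratio of maximal aggregate surplus to the surplus at the worst equilibrium is unbounded. We determine what happens when all marginal costs are shifted by a common, publicly observed random amount in $(0,1)$ with density at most $1/\sigma$. For differentiable demand, the largest possible expected ratio is
$$\Theta\left(\frac{\ln(1+\sigma\sqrt N)}{\sigma}+\ln\frac1\sigma\right),$$
and for a uniform shift it is $(1/2+o(1))\ln N$. If demand is differentiable and convex, the expected ratio is at most $9+2\ln(1/\sigma)$ for every $N$. If demand is differentiable and the producers have the same constant marginal cost, it is at most $1+(1+\ln(1/\sigma))/N$, which is tight to within $1/N$. If demand may have kinks and $N\ge2$, the expected ratio is unbounded, and the largest possible probability that the ratio exceeds $t$ is $\Theta(\min\{1,N/(\sigma t)\})$.

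## 1 Introduction

Whether market power destroys much surplus has been disputed since Harberger [10] estimated that it does not and Bergson [4] objected that the answer is sensitive to the specification of demand. Johari and Tsitsiklis [11] approached the question by seeking guarantees for Cournot competition that require no knowledge of the producers' convex cost functions. They showed that equilibrium retains $2/3$ of the maximal surplus when demand is affine, and $2N/(2N+1)$ of it when $N$ identical producers face concave, differentiable demand. They also showed that in general nearly all surplus can be lost.

Other work follows the same division. The positive results restrict the curvature of demand. Anderson and Renault [2] use generalized concavity, and Corchón [7] uses a parametric family. Tsitsiklis and Xu [17] treat convex demand through a ratio of slopes, with a guarantee that vanishes as this ratio grows. Without such restrictions, Kremer and Snyder [12] and Condorelli and Szentes [8] show that very large losses are possible.

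In the bad examples, demand and costs are tuned to each other. This paper asks *how often* a given market can be very inefficient. We fix the demand curve and the convex cost functions arbitrarily, measure prices so that the highest willingness to pay is at most $1$, and add a common amount $c\in(0,1)$ to all marginal costs. One may think of $c$ as an input price or as a downward shift of demand. The producers observe $c$ and play a pure Nash equilibrium, selected adversarially from those that exist. Let $K(c)$ be the ratio of maximal to equilibrium surplus, that is, the price of anarchy. We assume only that $c$ has density at most $1/\sigma$.

Our main theorem determines the worst case of $\mathbb E[K]$ over all differentiable demand curves and all convex costs, up to a universal constant, for every $N$ and $\sigma$. It also gives the exact leading term at both extremes: $(\ln N)/(2\sigma)$ as $N\to\infty$ with $\sigma$ fixed, and $\ln(1/\sigma)$ as $\sigma\to0$ with $N$ fixed. No bound on the slope or curvature of demand is needed.

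The two terms have different origins. Surplus is lost because too little is produced, and because the wrong firms produce it. We show that the first loss is large only on an exponentially small set of cost levels. For the second, we use the fact that an equilibrium maximizes surplus among production vectors of no greater Euclidean norm. This lets us bound the loss by the logarithmic derivative of a monotone function of $c$. Total output exceeds the Euclidean norm by a factor of at most $\sqrt N$, and integration turns this factor into $\ln\sqrt N$.

The closest earlier result we know is due to Bergemann, Heumann, and Morris [3, Proposition 3], on nonlinear pricing by a monopolist. In their quadratic case, quality increments can be read as separate markets. Their result then says that a monopolist whose constant marginal cost is uniformly distributed generates at least half of the expected maximal surplus, for any demand curve. Theorem 8(b) below extends this to $N/(N+1)$ for $N$ identical producers with constant marginal cost. Our main theorem concerns heterogeneous producers, a general law for $c$, and the expectation of the ratio itself. The bounded density model comes from smoothed analysis, which was introduced by Spielman and Teng [16] and applied to the price of anarchy on parallel links by Brunsch et al. [6]. The idea of viewing a Cournot equilibrium as the maximizer of a modified welfare objective appears in [5, 15]. Exchanging the order of integration over costs and values is also central to the work of Deng et al. [9] on bilateral trade.

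Section 2 treats oligopoly. After two examples we prove the main theorem, and derive bounds independent of $N$ for convex demand and for concentrated markets. We then consider expected surplus, identical producers, and demand with kinks. Section 3 transfers the results to oligopsony, and Section 4 discusses their limits.

## 2 Cournot Oligopoly

There are $N$ producers of a single good. We write $t^+=\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean norm.

**Assumption 1** *Each cost function $C_n:[0,\infty)\to\mathbb R$ is convex, nondecreasing, and continuously differentiable, with $C_n(0)=0$.*

**Assumption 2** *The inverse demand curve $p:[0,\infty)\to\mathbb R$ is continuous and nonincreasing, with $p(0)\le1$ and $\lim_{q\to\infty}p(q)\le0$. We let $U(q)=\int_0^qp(z)\,dz$.*

**Assumption 3** *The cost level $c$ is a random variable in $(0,1)$ with density at most $1/\sigma$, where $0<\sigma\le1$.*

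For example, $c$ may be uniform on any subinterval of length $\sigma$. Given $c$ and a vector $\boldsymbol x\ge0$ with total $Q=\sum_nx_n$, the payoff to producer $n$ is
$$x_n(p(Q)-c)-C_n(x_n),\tag{1}$$
and the aggregate surplus is
$$A_c(\boldsymbol x)=U(Q)-cQ-\sum_nC_n(x_n).\tag{2}$$
An *equilibrium at $c$* is a pure Nash equilibrium of the game with payoffs (1).

Let $C(q)$ be the least value of $\sum_nC_n(y_n)$ over vectors $\boldsymbol y\ge0$ with total $q$. This function is convex and continuously differentiable, and a minimizing vector satisfies $C_n'(y_n)=C'(q)$ whenever $y_n>0$. Thus $g=p-C'$ is continuous and nonincreasing, and $g\le p$. The efficient output at $c>0$ is $Y(c)=\min\{z\ge0:g(z)\le c\}$, which vanishes for $c\ge1$. Let $S(c)$ be the maximum of $A_c$, and let $S_Q(c)$ be its maximum over vectors with total at most $Q$. Then
$$S(c)=\int_0^\infty(g(z)-c)^+dz=\int_c^1Y(r)\,dr,\qquad S_Q(c)=\int_c^1\min\{Y(r),Q\}\,dr.\tag{3}$$

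For an equilibrium $\boldsymbol x$ we always write $Q$ for total output, $\Pi\ge0$ for the sum of the payoffs, $V=U(Q)-Qp(Q)\ge0$ for consumer surplus, and $w=V+\Pi$ for aggregate surplus. If $S(c)>0$, then $p(0)-c>C_n'(0)$ for some $n$, and so $Q>0$. Since a producer who reduces output does not lower the price, we also have
$$C_n'(x_n)\le p(Q)-c\quad\text{if }x_n>0.\tag{4}$$

Let $W(c)$ be the least surplus of an equilibrium at $c$, and define
$$K(c)=S(c)/W(c),\tag{5}$$
with $K(c)=1$ if $S(c)=0$. Existence theorems are available for concave demand [11], log-concave inverse demand [1], and identical producers [13]. If there is no equilibrium at $c$, we set $W(c)=S(c)$, so our bounds concern only the equilibria that exist. The equilibrium correspondence has a closed graph, and it is locally bounded by (4). Hence a worst equilibrium exists whenever any does, and $W$ is lower semicontinuous and thus measurable.

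We begin with two examples, one for each source of loss. The first uses a smoothed version of the isoprofit demand curves that appear in [8, 12].

**Example 1** Let $C_n=0$ for all $n$. Fix $\delta\in(0,1)$, let $\eta=N\delta/2$, and let $p=\tilde p/(1+\eta)$, where
$$\tilde p(q)=\begin{cases}1+\eta,&q\le1-\delta;\\ 1+\eta-N(q-1+\delta)^2/(2\delta),&1-\delta\le q\le1;\\ 1/(1+N(q-1)),&q\ge1.\end{cases}$$
This curve is differentiable. We work in the units of $\tilde p$, and suppose that $\tilde c=(1+\eta)c<1$. By continuity there is $Q\in(1-\delta,1)$ with $\tilde p(Q)+Q\tilde p'(Q)/N=\tilde c$.

Consider a producer whose rivals each supply $Q/N$. While total output is at most $1$, its payoff is concave, and it is stationary at $Q/N$. When total output is $z\ge1$, its own output $x$ satisfies $Nx\tilde p(z)\ge1$, so its marginal revenue $\tilde p(z)(1-Nx\tilde p(z))$ is nonpositive. Thus $x_n=Q/N$ is an equilibrium. Its surplus is at most $1+\eta-\tilde c$. Computing $S$ from (3), we find that for each $c\in(0,1)$,
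$$\limsup_{\delta\to0}W(c)\le1-c,\qquad\liminf_{\delta\to0}S(c)\ge1-c+\frac{\ln(1/c)-(1-c)}N.\tag{6}$$
Hence $\liminf K(c)\ge1+(\ln(1/c)-1)/N$, which is unbounded for every $N$. If $c$ is uniform on $(0,\sigma)$, Fatou's lemma gives $\liminf\mathbb E[K]\ge1+\ln(1/\sigma)/N$. $\square$

**Example 2** Let $p(q)=1-b((q-1)^+)^2$ with $b\ge1$. Let $C_n(x)=\alpha_nx$, where $\alpha_1=0$ and $\alpha_n\in[0,1]$, and put $\mu_n=(1-\alpha_n-c)^+$. An equilibrium exists because $p$ is concave [11, Proposition 14]. With $k=-p'(Q)$, its first order conditions are $kx_n=(p(Q)-\alpha_n-c)^+$. These force $Q>1$ and $k\le N$. Therefore $Q-1=k/(2b)$ and $1-p(Q)=k^2/(4b)$ tend to zero as $b\to\infty$, and $x_n\to\mu_n/\sum_m\mu_m$. Thus
$$\lim_{b\to\infty}W(c)=\frac{\sum_n\mu_n^2}{\sum_n\mu_n},\qquad\text{while}\quad S(c)\ge1-c.\tag{7}$$
In particular, if $\alpha_n=1-d$ for $n\ge2$ and $c<d<1$, then
$$\liminf_{b\to\infty}K(c)\ge\frac{1+(N-1)s}{1+(N-1)s^2},\qquad s=\frac{d-c}{1-c}.\tag{8}$$
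$\square$

Our main result shows that, up to a constant factor, no market with differentiable demand is worse on average than these two.

**Theorem 1** *Let $\mathcal K(N,\sigma)$ be the supremum of $\mathbb E[K]$ over all models with $N$ producers that satisfy Assumptions 1–3 and have differentiable $p$. Let $\Lambda=\sigma^{-1}\ln(1+\sigma\sqrt N)$. There is a universal constant $\kappa>0$ such that*
$$\kappa\left(\Lambda+\ln\frac1\sigma\right)\le\mathcal K(N,\sigma)\le12\Lambda+2\ln\frac1\sigma+8.\tag{9}$$
*Furthermore, $\mathcal K(N,\sigma)/\Lambda\to1$ as $\sigma\sqrt N\to\infty$, and $\mathcal K(N,\sigma)/\ln(1/\sigma)\to1$ as $\sigma\to0$ with $N$ fixed. In particular, $\mathcal K(N,1)=(1/2+o(1))\ln N$.*

*Proof.* We use four lemmas. In each of them, Assumptions 1 and 2 hold and $\boldsymbol x$ is an equilibrium at a level $c$ with $S(c)>0$. The first two do not require differentiability of $p$.

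**Lemma 2** *For all $r>c$ and $\varepsilon\in(0,1]$,*
$$(r-c)(Y(r)-Q)\le w,\tag{10}$$
$$S_Q(c)\le\frac w\varepsilon+Q\left[p^+(Q)-p^+((1+\varepsilon)Q)\right].\tag{11}$$

*Proof of Lemma.* Let $\boldsymbol y\ge0$, $\lambda\in(0,1]$, and $z\ge Q+\lambda\sum_ny_n$. If producer $n$ alone switches to $\lambda y_n$, the price is at least $p(z)$, and $C_n(\lambda y_n)\le\lambda C_n(y_n)$. Summing the equilibrium inequalities gives
$$\Pi\ge\lambda\Big[(p(z)-c)\sum_ny_n-\sum_nC_n(y_n)\Big].\tag{12}$$

For (10) we may assume that $z=Y(r)>Q$, so that $g(z)=r$. Let $\boldsymbol y$ produce $z$ at least cost. Then $C_n(y_n)\le y_nC_n'(y_n)=y_n(p(z)-r)$, and (12) with $\lambda=(z-Q)/z$ gives (10).

For (11), let $\boldsymbol y$ attain $S_Q(c)$, with total $Q'\le Q$. Put $P=p(Q)$, which is positive by (4), and $P'=p^+((1+\varepsilon)Q)$. Then
$$S_Q(c)=[U(Q')-Q'P]+Q'(P-P')+\Big[(P'-c)Q'-\sum_nC_n(y_n)\Big].$$
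The first term is at most $V$, and the second is at most $Q(P-P')$. The third is nonpositive if $P'=0$. Otherwise it is at most $\Pi/\varepsilon$, by (12) with $\lambda=\varepsilon$ and $z=(1+\varepsilon)Q$. $\square$

The next lemma bounds the loss from insufficient output by the logarithm of an integrable function. Define
$$M(c)=\int_c^1S(r)\,dr=\int_0^\infty hY(c+h)\,dh,\qquad B(c)=\frac{2Y(c)M(c)}{S(c)^2},$$
with $B(c)=1$ where $S(c)=0$. The function $B$ does not depend on the choice of equilibrium.

**Lemma 3** *We have $B\ge1$ and $\int_0^1B(c)\,dc\le2$. If $w>0$, then*
$$\frac{S(c)}w-2\ln\frac{S(c)}w\le\frac{S_Q(c)}w+\frac32+\ln B(c).\tag{13}$$

*Proof of Lemma.* The set where $S>0$ is an interval $(0,\bar c)$. On it $S$ is locally Lipschitz, with $S'=-Y$ almost everywhere. Since $Y$ is nonincreasing,
$$S(c)^2=2\int_c^1S(r)Y(r)\,dr\le2Y(c)M(c),$$
so $B\ge1$. Since $Y/S^2$ is the derivative of $1/S$, Tonelli's theorem gives
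$$\int_0^{\bar c}B(c)\,dc=2\int_0^{\bar c}S(r)\int_0^r\frac{Y(c)}{S(c)^2}\,dc\,dr\le2\bar c.$$
Hence $\int_0^1B\le2$.

By (3), $S(c)-S_Q(c)=\int_0^\infty(Y(c+h)-Q)^+dh$. Let $h_0=w/Y(c)$ and $h_1=2M(c)/w$, so that $h_1/h_0=B(c)(S(c)/w)^2\ge1$. We bound the integrand by $Y(c)$ on $(0,h_0)$, by $w/h$ on $(h_0,h_1)$ using (10), and by $hY(c+h)/h_1$ on $(h_1,\infty)$. This gives
$$S(c)-S_Q(c)\le w+w\ln(h_1/h_0)+w/2,$$
which is (13). $\square$

It remains to control $S_Q(c)/w$, the loss from dividing output badly among the producers.

**Lemma 4** *Suppose that $p$ is differentiable, and let $k=-p'(Q)$. For every $\boldsymbol y\ge0$,*
$$A_c(\boldsymbol y)\le w+k\|\boldsymbol x\|(\|\boldsymbol y\|-\|\boldsymbol x\|)\le w\max\left\{1,\frac{\|\boldsymbol y\|}{\|\boldsymbol x\|}\right\}.\tag{14}$$
*In particular, $0<S_Q(c)\le wQ/\|\boldsymbol x\|$, and so $w>0$.*

*Proof of Lemma.* The first order condition of producer $n$ says that $\partial A_c(\boldsymbol x)/\partial x_n\le kx_n$, with equality if $x_n>0$. Since $A_c$ is concave, $A_c(\boldsymbol y)\le w+k\,\boldsymbol x\cdot(\boldsymbol y-\boldsymbol x)$. The Cauchy–Schwarz inequality gives the first inequality in (14). Taking $\boldsymbol y=0$ shows that $k\|\boldsymbol x\|^2\le w$, which gives the second. Finally, a nonnegative vector with total at most $Q$ has norm at most $Q$, and $S_Q(c)>0$ by (3). $\square$

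For $q>0$, define
$$\theta_q(c)=\max\left\{\frac{A_c(\boldsymbol y)}{\|\boldsymbol y\|}:\boldsymbol y\ge0,\ \sum_ny_n=q\right\}.$$
This is a maximum of affine functions of $c$, whose slopes $-q/\|\boldsymbol y\|$ lie in $[-\sqrt N,-1]$. Thus $\theta_q$ is convex and strictly decreasing, and its left derivative $\theta_q'$ satisfies $|\theta_q'|\le\sqrt N$. Like $B$, it does not depend on the choice of equilibrium.

**Lemma 5** *Suppose that $p$ is differentiable and $0<q\le Q$. Then*
$$\theta_q(c)\ge\frac{S_Q(c)}Q>0,\qquad\frac qw\le\frac{|\theta_q'(c)|}{\theta_q(c)}.\tag{15}$$

*Proof of Lemma.* Let $\hat{\boldsymbol x}=(q/Q)\boldsymbol x$. Concavity of $A_c$, the identity $A_c(0)=0$, and Lemma 4 give
$$\theta_q(c)\ge\frac{A_c(\hat{\boldsymbol x})}{\|\hat{\boldsymbol x}\|}\ge\frac w{\|\boldsymbol x\|}\ge\frac{S_Q(c)}Q.$$
If some maximizer in the definition of $\theta_q(c)$ has norm greater than $\|\boldsymbol x\|$, then (14) gives $\theta_q(c)\le w/\|\boldsymbol x\|$, so $\hat{\boldsymbol x}$ is also a maximizer. There is therefore always a maximizer $\boldsymbol y$ with $\|\boldsymbol y\|\le\|\boldsymbol x\|$. By (14), it satisfies $0<A_c(\boldsymbol y)\le w$.

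The affine function $r\mapsto A_r(\boldsymbol y)/\|\boldsymbol y\|$ supports $\theta_q$ at $c$, so $|\theta_q'(c)|\ge q/\|\boldsymbol y\|$. Hence $|\theta_q'(c)|/\theta_q(c)\ge q/A_c(\boldsymbol y)\ge q/w$. $\square$

We now prove the upper bounds. Equilibrium output may vary erratically with $c$, so we divide the quantity axis into cells and charge each cell with the fall in price across it.

Fix an integer $m\ge1$, and let $\varepsilon=1/m^2$ and $\rho=(1+\varepsilon)^m\le e^{1/m}$. The numbers $p^+((1+\varepsilon)^i)-p^+((1+\varepsilon)^{i+1})$, $i\in\mathbb Z$, are nonnegative and sum to at most $1$. Choose a residue $\ell$ modulo $m$ such that those with $i\equiv\ell$ sum to at most $1/m$. For $j\in\mathbb Z$, put
$$q_j=(1+\varepsilon)^{\ell+mj},\qquad\Delta_j=p^+(q_j)-p^+((1+\varepsilon)q_{j+1}),\qquad\theta_j=\theta_{q_j}.$$
By the choice of $\ell$, we have $\sum_j\Delta_j\le1+1/m$.

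Consider a worst equilibrium at a level $c$ with $S(c)>0$, and let $q_j\le Q<q_{j+1}=\rho q_j$. By (11) and the first part of (15),
$$S_Q(c)\le m^2w+Q\min\{\Delta_j,\theta_j(c)\}.$$
The second part of (15) then gives
$$\frac{S_Q(c)}w\le m^2+\rho\min\left\{\frac{\Delta_j}{\theta_j(c)},1\right\}|\theta_j'(c)|.$$
Let $\beta=1/(1+\sigma\sqrt N)$. Define $\chi_j=(\min\{\Delta_j/\theta_j,1\}-\beta)^+|\theta_j'|$ where $\theta_j>0$, and $\chi_j=0$ elsewhere. Since $|\theta_j'|\le\sqrt N$,
$$\frac{S_Q(c)}w\le m^2+\rho\Big(\beta\sqrt N+\sum_j\chi_j(c)\Big).$$
The substitution $t=\theta_j(c)$ gives
$$\int_0^1\chi_j(c)\,dc\le\int_0^\infty(\min\{\Delta_j/t,1\}-\beta)^+dt=\Delta_j\ln(1/\beta).$$
Thus $\mathbb E[\sum_j\chi_j]\le(1+1/m)\Lambda$. Also $\beta\sqrt N\le\min\{\Lambda,1/\sigma\}$, because $t/(1+t)\le\min\{\ln(1+t),1\}$ for $t\ge0$.

For $\gamma\in(0,1)$ we have $2\ln K\le\gamma K+2\ln(2/\gamma)-2$. Therefore (13) yields
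$$(1-\gamma)K\le m^2+\rho\Big(\beta\sqrt N+\sum_j\chi_j\Big)+\ln B+2\ln\frac2\gamma-\frac12.$$
This also holds at levels where $K=1$ by convention. By Jensen's inequality and Lemma 3, $\mathbb E[\ln B]\le\ln(2/\sigma)$. We conclude that
$$(1-\gamma)\mathbb E[K]\le m^2+\rho\left[\min\left\{\Lambda,\frac1\sigma\right\}+\left(1+\frac1m\right)\Lambda\right]+\ln\frac2\sigma+2\ln\frac2\gamma-\frac12.\tag{16}$$

Taking $m=1$ and $\gamma=1/2$ gives the upper bound in (9). If $\sigma\sqrt N\to\infty$, then $1/\sigma=o(\Lambda)$, so $\limsup\mathcal K/\Lambda\le e^{1/m}(1+1/m)/(1-\gamma)$. If $N$ is fixed and $\sigma\to0$, then $\Lambda\le\sqrt N$, so $\limsup\mathcal K/\ln(1/\sigma)\le1/(1-\gamma)$. Letting $m\to\infty$ and $\gamma\to0$ gives both asymptotic upper bounds.

For the lower bounds, let $c$ be uniform on $(0,\sigma)$. Take Example 1 with a single producer, and add $N-1$ producers with $C_n(x)=x$, who never produce. This gives $\mathcal K\ge1+\ln(1/\sigma)$.

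Next, let $T=\sigma\sqrt N$, and use (8) with $d\le\sigma$ and $d<1$. Since $|dc/ds|\ge1-d$, Fatou's lemma gives
$$\mathcal K\ge\frac{1-d}\sigma\int_0^d\frac{(N-1)s}{1+(N-1)s^2}\,ds=\frac{1-d}{2\sigma}\ln\left(1+(N-1)d^2\right).$$
For $T>e$, choose $d=\sigma/\ln T$. Then $d\le1/\ln T$ and $(N-1)d^2\ge T^2/(2\ln^2T)$, so $\mathcal K\ge(1-o(1))\Lambda$ as $T\to\infty$. In particular, there is a universal $T_0\ge1$ such that $\mathcal K\ge\Lambda/2$ whenever $T\ge T_0$.

Finally, suppose that $T<T_0$, and recall that $\Lambda\le\sqrt N$. If $\sqrt N<4T_0$, then $\mathcal K\ge1\ge\Lambda/(4T_0)$. Otherwise take $d=2T_0/\sqrt N\in(2\sigma,1/2]$. Then $s\in[d/2,d]$ for all $c<\sigma$, and (8) gives $\mathcal K\ge T_0\sqrt N/(2+8T_0^2)$. So $\mathcal K$ is always at least a universal multiple of $\Lambda$, and the lower bound in (9) follows. $\square$

The dependence on $N$ in Theorem 1 comes entirely from misallocation. It disappears when the market is concentrated, as measured by the Herfindahl index $\|\boldsymbol x\|^2/Q^2$, and also when demand is convex. In both cases large losses are exponentially rare.

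**Corollary 6** *Suppose that Assumptions 1–3 hold and that $p$ is differentiable. Let $N$ be arbitrary and $t\ge2$.*

*(a) For $h\in(0,1]$, the probability that some equilibrium has Herfindahl index at least $h$ and surplus less than $S(c)/t$ is at most $(2/\sigma)\,t^2\exp(h^{-1/2}+3/2-t)$.*

*(b) If $p$ is convex, then $\mathbb P(K>t)\le(2/\sigma)\,t^2e^{3-t}$ and $\mathbb E[K]\le9+2\ln(1/\sigma)$.*

*Proof.* Suppose that an equilibrium has $S_Q(c)\le K_0w$ and $S(c)>tw$. The function $u-2\ln u$ increases for $u\ge2$, so (13) gives $B(c)\ge t^{-2}e^{t-K_0-3/2}$. Since $\mathbb E[B]\le2/\sigma$, this has probability at most $(2/\sigma)t^2e^{K_0+3/2-t}$. In case (a), Lemma 4 lets us take $K_0=h^{-1/2}$.

In case (b), convexity gives $w\ge V\ge kQ^2/2$. By (14),
$$S_Q(c)-w\le k\|\boldsymbol x\|(Q-\|\boldsymbol x\|)\le kQ^2/4\le w/2,$$
so we may take $K_0=3/2$. Combining (13) with $2\ln K\le K/2+2\ln4-2$ gives $K\le2+8\ln2+2\ln B$. The bound on $\mathbb E[K]$ follows from $\mathbb E[\ln B]\le\ln(2/\sigma)$. $\square$

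A bound on $\mathbb E[K]$ does not exclude that the losses occur at the few cost levels where most of the surplus lies. The next result excludes this for uniform $c$.

**Theorem 7** *Suppose that Assumptions 1 and 2 hold and that $p$ is differentiable. Then*
$$\int_0^1S(c)\,dc\le24(2+\ln N)\int_0^1W(c)\,dc.$$
*The factor cannot be replaced by one smaller than $(\ln N)/8$, even for concave demand and linear costs.*

*Proof.* Let $\tau=2^{-j}$ with $j\ge3$, and let $q=Y(4\tau)/2$. Suppose that $q>0$, and let $c\in[\tau,2\tau]$. Producing $q$ at least cost yields surplus at least $2\tau q$. Hence $S(c)\ge2\tau q$ and $\theta_q(c)\ge2\tau$.

An equilibrium with $Q<q$ has $w\ge2\tau q$, by (10) with $r=4\tau$. An equilibrium with $Q\ge q$ satisfies (15). Hence $q/W\le1/(2\tau)+|\theta_q'|/\theta_q$ on $[\tau,2\tau]$, and
$$\int_\tau^{2\tau}\frac q{W(c)}\,dc\le\frac12+\ln\frac{\theta_q(\tau)}{\theta_q(2\tau)}\le\frac12+\ln\left(1+\frac{\sqrt N}2\right)\le1+\frac{\ln N}2.$$
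By the Cauchy–Schwarz inequality, $\tau^2q\le(1+\frac12\ln N)\int_\tau^{2\tau}W$. This is trivially true if $q=0$. Also $\int_{4\tau}^{8\tau}rY(r)\,dr\le48\tau^2q$. Since $\int_0^1S=\int_0^1rY(r)\,dr$, summing over $j$ proves the inequality.

For the last claim, let $N\ge2$ and take $\alpha_n=\ln n/\ln N$ in Example 2. With $X=N^{1-c}$, (7) gives
$$\lim_{b\to\infty}W(c)=\frac1{\ln N}\cdot\frac{\sum_{n\le X}\ln^2(X/n)}{\sum_{n\le X}\ln(X/n)}.$$
If $X\le8$, the second fraction is at most $\ln8$. If $X\ge8$, comparison with integrals bounds it by $2X/(X-1-\ln X)\le4$. Since $W\le2$, dominated convergence gives $\lim\int_0^1W\le4/\ln N$, whereas $\int_0^1S\ge1/2$. $\square$

In this last example $\liminf K(c)\ge(1-c)(\ln N)/4$ at every $c$. A logarithmic loss can therefore be typical of a market.

We next consider identical producers, for whom [11] obtains the guarantee $2N/(2N+1)$ under concave, differentiable demand. With constant marginal costs, the next theorem gives a competitive limit at the same rate $1/N$, uniformly over all differentiable demand curves. Example 1 shows that this is impossible without averaging over $c$.

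**Theorem 8** *Suppose that Assumptions 1 and 2 hold, that $p$ is differentiable, and that $C_n=C_1$ for all $n$. Let $\nu=N$ if $C_1$ is linear, and $\nu=1$ otherwise.*

*(a) Under Assumption 3, $\mathbb E[K]\le1+(1+\ln(1/\sigma))/\nu$.*

*(b) If $\int_0^1S<\infty$, then $\int_0^1W\ge\frac\nu{\nu+1}\int_0^1S$.*

*For linear costs, (a) is tight to within $1/N$, and (b) is tight.*

*Proof.* Let $\bar c=g(0)$. Only levels $c<\bar c$ matter. Call $Q\ge0$ *stable at $c$* if
$$(g(z)-c)(Q+\nu(z-Q))\le(g(Q)-c)Q\quad\text{for all }z\ge Q.\tag{17}$$
An equilibrium with $k=-p'(Q)=0$ is efficient, by (14). An equilibrium with $k>0$ is symmetric, because $C_1'(x)+kx$ is strictly increasing. We claim that its total is stable. Note that $g(z)=p(z)-C_1'(z/N)$. For linear costs, (17) says that a producer does not gain by adding $z-Q$ to its output. For general costs, consider the deviation to $z/N$, after which the price is at least $p(z)$. Then (17) with $\nu=1$ follows from
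$$C_1(z/N)-C_1(Q/N)\le(z/N)C_1'(z/N)-(Q/N)C_1'(Q/N).$$

The set of quantities stable at $c$ is closed, contains $Y(c)$, and does not contain $0$. Let $a(c)\in(0,Y(c)]$ be its least element. Stability persists when $c$ increases, so $a$ is nonincreasing. A symmetric equilibrium has surplus $\int_0^Q(g-c)$, and it satisfies $g(Q)\ge c$ by (4). Therefore, with $a=a(c)$,
$$W(c)\ge\int_0^a(g(z)-c)\,dz\ge a(g(a)-c).$$
Together with (17), this gives
$$S(c)-W(c)\le\int_a^\infty(g(z)-c)^+dz,\qquad K(c)-1\le\int_a^\infty\frac{\mathbf 1\{g(z)>c\}}{a+\nu(z-a)}\,dz.\tag{18}$$

To integrate these bounds over $c$, we discretize. Let $c_i=i\bar c/L$, and let $a_i=a(c_i)$ for $1\le i<L$. On the right hand sides of (18), replace $a(c)$ by $a_i$ for $c\in[c_i,c_{i+1})$, and discard $c<c_1$. As $L\to\infty$, the resulting functions converge to the original ones at each continuity point of $a$. By Fatou's lemma it suffices to bound the discretized integrals.

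Set $a_0=\infty$, and split the integral over $z$ into the blocks $(a_j,a_{j-1}]$. On block $j$, only levels $c\ge c_j$ contribute, and for these
$$a_i+\nu(z-a_i)\ge a_ju,\qquad\text{where }u=1+\nu(z/a_j-1).$$
Let $u_j$ be the value of $u$ at $z=a_{j-1}$, with $u_1=\infty$. Put $\psi_j(z)=(g(z)-c_j)^+$ and $\mu_j=g(a_j)-c_j\ge0$. Stability of $a_j$ gives
$$\psi_j(z)\le\mu_j/u.\tag{19}$$
Blocks with $\mu_j=0$ contribute nothing, and we ignore them.

For (a), let $F$ be the distribution function of $c$. By (19), and with the substitution $r=c_j+\mu_j/u$, block $j$ contributes to $\mathbb E[K-1]$ at most
$$\frac1\nu\int_1^{u_j}\left[F(c_j+\mu_j/u)-F(c_j)\right]\frac{du}u=\frac1\nu\int_{c_j+\mu_j/u_j}^{g(a_j)}\frac{F(r)-F(c_j)}{r-c_j}\,dr.$$
For $j\ge2$, the lower limit is at least $g(a_{j-1})$, again by (19). Hence these intervals have disjoint interiors, and they lie in $[0,1]$. The sum over blocks is thus at most $\nu^{-1}\int_0^1f^*$, where
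$$f^*(r)=\sup_{s<r}\frac{F(r)-F(s)}{r-s}.$$
The one-sided maximal inequality of Riesz [14] states that, for any probability density, the set $\{f^*>t\}$ has Lebesgue measure at most $1/t$. Since $f^*\le1/\sigma$, we obtain
$$\int_0^1f^*(r)\,dr\le\int_0^{1/\sigma}\min\{1,1/t\}\,dt=1+\ln(1/\sigma).$$

For (b), block $j$ contributes to $\int_0^1(S-W)$ at most $\frac12\int\psi_j^2\,dz$, the integral being over the block. By (19) and the inequality $z\le a_ju$,
$$\nu\int\psi_j^2\,dz\le a_j\mu_j^2(1-1/u_j)\le a_j\psi_j(a_j)^2-a_{j-1}\psi_j(a_{j-1})^2.$$
For $j=1$ the last term is read as zero, since $\psi_1$ eventually vanishes. Integration by parts now gives
$$(\nu+1)\int\psi_j^2\,dz\le\int z\,d(-\psi_j^2)\le\int z\,d\left(-(g^+)^2\right),$$
where the second inequality holds because $(g^+)^2-\psi_j^2$ is nonincreasing. Summed over blocks, the right hand side is at most $\int_0^\infty(g^+)^2dz=2\int_0^1S$. Therefore $\int_0^1(S-W)\le\int_0^1S/(\nu+1)$.

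Example 1 gives the claim about tightness in (a). Integrating (6) gives $\limsup\int_0^1W\le1/2$ and $\liminf\int_0^1S\ge(N+1)/(2N)$, so (b) is tight. $\square$

Johari and Tsitsiklis [11] observed that a kink in demand can create very inefficient equilibria. A random cost level does not remove them. The next example adapts their Example 3.

**Example 3** Let $N\ge2$, and let $p(q)=1-b(q-1)^+$ with $b\ge N$. Put $d=\sigma/(2(N-1))$. Let $C_1=0$, and let $C_n(x)=(1-(n-1)d)x$ for $n\ge2$. At price $1$, the margins are $\mu_1=1-c$ and $\mu_n=(n-1)d-c$.

For $c<\sigma/2$, let $\mu_*$ be the smallest positive margin. Let the producer with this margin bring total output up to $1$, while every other producer supplies $\mu_n^+/b$. Payoffs are concave, their right derivatives $\mu_n-bx_n$ are nonpositive, and the left derivatives $\mu_n$ of active producers are positive. This is therefore an equilibrium. Its surplus is at most $\mu_*+N/b$, while $S(c)\ge1/2$.

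Let $c$ be uniform on $(0,\sigma)$. Conditional on $c<\sigma/2$, the margin $\mu_*$ is uniform on $(0,d)$. Hence, for every $t>0$,
$$\liminf_{b\to\infty}\mathbb P(K>t)\ge\frac12\min\left\{1,\frac{N-1}{\sigma t}\right\}.$$
In particular, $\mathbb E[K]\to\infty$ as $b\to\infty$. $\square$

Thus differentiability cannot be dropped from Theorem 1. However, the tail in this example is the worst possible, up to a constant.

**Theorem 9** *Suppose that Assumptions 1–3 hold. Then $\mathbb P(K>t)\le300N/(\sigma t)$ for all $t>0$.*

*Proof.* For $q>0$ and $u\ge0$, let $E(q,u)$ be the set of levels $c$ at which some equilibrium has $q\le Q\le2q$ and $w\le uQ$. We claim that this set has Lebesgue measure at most $24Nu$. By monotonicity in $u$, it suffices to treat $u>0$.

Take such an equilibrium, and let $P=p(Q)$ and $P_0=p(q/2)$. Since $(q/2)(P_0-P)\le V\le2uq$, we have $0\le P_0-P\le4u$. Furthermore,
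$$\Pi=\sum_n\int_0^{x_n}(P-c-C_n'(s))\,ds\le uQ,$$
and the integrands are nonnegative by (4). They are therefore at most $2u$ on sets of total length at least $Q/2$. Consequently
$$\sum_n\int_0^{2q}\mathbf 1\{0\le P_0-c-C_n'(s)\le6u\}\,ds\ge q/2.$$
The left hand side does not depend on the equilibrium, and its integral over $c$ is at most $12Nqu$. This proves the claim.

We may assume that $t\ge4$. Let $\Delta_j=p^+(2^j)-p^+(2^{j+2})$ for $j\in\mathbb Z$, so that $\sum_j\Delta_j\le2$. The union of the sets $E(2^j,4\Delta_j/t)$ has measure at most $192N/t$.

Suppose that $c$ lies outside this union and that $K(c)>t$. Consider a worst equilibrium, with $2^j\le Q<2^{j+1}$. Then $w>4Q\Delta_j/t\ge0$, and (11) with $\varepsilon=1$ gives $S_Q(c)/w\le1+t/4\le t/2$. By (13), $B(c)\ge t^{-2}e^{(t-3)/2}$. By Lemma 3, the set of such $c$ has measure at most $2t^2e^{(3-t)/2}\le100/t$. Adding the two measures and applying Assumption 3 completes the proof. $\square$

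## 3 Cournot Oligopsony

Now let $N$ consumers choose quantities to buy from a competitive supply side, as employers do in a labor market.

**Assumption 4** *Each utility function $U_n$ is concave and continuously differentiable on $[0,\infty)$, with $U_n(0)=0$ and $U_n'(0)\le1$. The inverse supply curve $\hat p$ is continuous and nondecreasing, with $\hat p(0)\ge0$ and $\lim_{q\to\infty}\hat p(q)\ge1$.*

At level $c$, the payoff to consumer $n$ is $U_n(x_n)-x_n(\hat p(Q)+c)$, and the aggregate surplus is $\sum_nU_n(x_n)-\int_0^Q(\hat p(z)+c)\,dz$. We define $S$, $W$, and $K$ as before. The following result uses the correspondence of [11, Theorem 15], which is particularly simple under our normalization.

**Corollary 10** *Theorems 1, 7, 8, and 9 and Corollary 6 hold for Cournot oligopsony, with Assumption 4 in place of Assumptions 1 and 2. Conditions on the cost functions apply to the utility functions, and conditions on $p$ apply to $1-\hat p$.*

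*Proof.* Set $p=1-\hat p$ and $C_n(x)=x-U_n(x)$. This is a bijection between the models satisfying Assumption 4 and those satisfying Assumptions 1 and 2. At every $c$ and $\boldsymbol x$, the payoffs and surplus of the oligopsony equal (1) and (2). The two models therefore have the same equilibria and the same functions $S$, $W$, and $K$. $\square$

## 4 Conclusion

The efficiency loss of a Cournot market can be arbitrarily high, but a given market can be very inefficient only at a limited set of cost levels. For differentiable demand, convex costs, and a cost level uniform over the price range, the worst expected price of anarchy is $(1/2+o(1))\ln N$. It is bounded independently of $N$ if demand is also convex or the producers are identical. With kinks, the price of anarchy can be of order $N$ with constant probability.

These results concern pure equilibria, and a shock that is common to all producers and measured against the highest price. They also rely on convex costs. With $p(q)=1-q$ and a startup cost of $1/8$, a monopolist stays out of the market for all $c\in(1-1/\sqrt2,\,1/2)$, although production is efficient there. We have not determined what can be guaranteed for mixed equilibria, or the exact value of $\mathcal K(N,1)$ for small $N$. For monopoly, (6) and Theorem 8 give $\pi^2/6\le\mathcal K(1,1)\le2$.
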